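\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\est}[1]{\widehat{#1}}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Res}{Residue}
\DeclareMathOperator{\MRes}{MultiResidue}
\DeclareMathOperator{\ResHat}{ResidueHat}

\title{A Short Proof of the Demixing Theorem\\ for Mutual Contamination Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{mutual contamination model}, data come from several mixtures of the same unknown base distributions, which the learner must recover. Katz-Samuels, Blanchard and Scott showed that their Demix algorithm does so on any measurable space, provided that the base distributions are jointly irreducible and the mixing matrix has full column rank. We give a self-contained proof of about one page. The same induction, with one more lemma, handles the finite sample algorithm. There a correction is unavoidable: we show by an example that the published estimator is inconsistent. It becomes consistent, at a nearly parametric rate, once sets of small mass are left out of an infimum. We also give short proofs of the companion results on partial labels.
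\end{abstract}

\section{Introduction}

A learner often has no clean sample from the distributions of interest, only samples in which they are mixed in unknown proportions. Mutual contamination models \citep{bs14} describe this situation. There are $L\ge 2$ \emph{base distributions} $P_1,\dots,P_L$ on an arbitrary measurable space, and data are drawn from the $M$ \emph{contaminated distributions}
\[
\tilde P_i=\sum_{j=1}^L \pi_{i,j}P_j,\qquad i=1,\dots,M .
\]
The \emph{mixing matrix} $\bPi=(\pi_{i,j})$ is row-stochastic and unknown. \citet{kbs19}, henceforth KBS, extended the theory of these models from label noise to two further problems.

\textbf{Demixing of Mixed Membership Models:} The task is to recover $P_1,\dots,P_L$ up to order. The central result of KBS, which we call the \emph{demixing theorem}, says that a recursive algorithm achieves this. Their Theorem 2 is its population form, and their Theorem 5 is its finite sample form.

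\textbf{Classification with Partial Labels:} The learner also knows the matrix $\bPi^+=(\bm 1\{\pi_{i,j}>0\})$ and must recover the base distributions in the correct order. This is the subject of Theorems 3 and 6 of KBS.

Our contributions are as follows. (i) We prove the population demixing theorem, with the algorithm and hypotheses unchanged, from two short lemmas (Theorem~\ref{thm:demix}; the whole proof is in Appendices~\ref{app:lemmas} and~\ref{app:demix}). (ii) We show that the finite sample form is false for the estimator as published (Proposition~\ref{prop:counter}). (iii) We prove it after a one-line change to the estimator, and obtain a rate as well (Theorem~\ref{thm:demixhat}). The only outside result used is the Vapnik--Chervonenkis (VC) inequality. (iv) We prove both partial label theorems with the same tools, the finite sample one with the same change (Theorems~\ref{thm:partial} and~\ref{thm:partialhat}).

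\subsection{Notation}

We write $[L]=\{1,\dots,L\}$. Spans are taken in the space of finite signed measures, and $F\ge0$ means that $F$ is a nonnegative measure. For $J\subseteq[L]$, put $V_J=\spa\{P_j:j\in J\}$, and put $V=V_{[L]}$. A \emph{$J$-basis} is a basis of $V_J$ consisting of probability distributions.

\section{Related Work}

\subsection{Demixing and Partial Labels}

The algorithms studied here are due to \citet{ks16} and KBS. They build on \citet{bs14}, who introduced joint irreducibility, the passage from distributions to mixture proportions, and the linear programming view of the multi-sample residue that lies behind our proof of Theorem~\ref{thm:partial}. The label noise results quoted in KBS (their Theorems 1 and 4) come from that paper, and we do not revisit them.

The only proof of the demixing theorem that we know of is that of KBS and its 2016 precursor. We keep its outline, which follows the algorithm: induct on the dimension, show that a random residue lands inside a face of the simplex, and use continuity. KBS carry this out with ten auxiliary results, four of them quoted from earlier papers. We need two. An explicit formula for $\kappa^*$, which KBS use only to prove continuity, replaces their correspondences between optimization problems. One observation about spans replaces three determinant expansions, and another replaces a case analysis of affine dimensions. The base case and the final step, which KBS derive from sign conditions on inverse matrices, are read off from coordinates.

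Identifiability alone is easier than the demixing theorem, because the $P_j$ are the extreme points of the set of distributions in the span of the $\tilde P_i$. This is implicit in Appendix C of KBS, and \citet{khy26} use an argument of this kind. Under an anchor condition, \citet{dt26} identify $\bPi$ from the vertices of a simplex of classifier outputs. \citet{fks26} obtain minimax rates for smooth densities with a different estimator. These results do not address the correctness of Demix.

\subsection{Mixture Proportion Estimation}

The operator $\kappa^*$ and its estimator come from \citet{bls10}. \citet{s15} obtained a rate by evaluating the estimator on one well-chosen set, and our upper bound in Lemma~\ref{lem:stable} is his argument. For the lower bound we keep denominators away from zero. This is a standard precaution with ratios; see \citet{jhs17} for a related device in two-component mixtures. Here it takes the place of the hierarchy of estimators and deviation inequalities in Appendix E.1 of KBS.

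\section{Sufficient Conditions for Identifiability}

We use the conditions of KBS, with their labels.
\begin{description}
\item[(A)] (Joint irreducibility.) If $\sum_j x_jP_j$ is a distribution, then every $x_j\ge0$.
\item[(B2)] $\bPi$ has rank $L$.
\item[(B3)] $\bPi$ has rank $L$, and no two columns of $\bPi^+$ are equal.
\end{description}
Under \textbf{(B2)}, the contaminated distributions span $V$.

\section{Algorithms for the Population Case}

\subsection{Background}

For distributions $F$ and $H$, let
\[
\kappa^*(F\mid H)=\max\{\kappa\ge0: F-\kappa H\ge0\}.
\]
Equivalently, this is the largest $\kappa\in[0,1]$ such that $F=(1-\kappa)G+\kappa H$ for some distribution $G$. Since $F-\kappa H$ has mass $1-\kappa$, we have $\kappa^*<1$ when $F\ne H$. In that case
\[
\Res(F\mid H)=\frac{F-\kappa^*H}{1-\kappa^*}.
\]
Likewise, $\MRes(F\mid H_1,\dots,H_r)$ picks any $\nu_1,\dots,\nu_r\ge0$ that maximize $\sum_s\nu_s$ subject to $F-\sum_s\nu_sH_s\ge0$, and returns this remainder rescaled to mass one.

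\subsection{Mixture Proportions}

Joint irreducibility says that the order on $V$ is the coordinatewise order. Computing $\kappa^*$ is therefore the minimum ratio test familiar from the simplex method.

\begin{lemma}\label{lem:coord}
Under \textbf{(A)}, each $F\in V$ has a unique expansion $F=\sum_jF[j]P_j$, and $F\ge0$ if and only if every $F[j]\ge0$. Write $\sN(F)=\{j:F[j]\neq0\}$. For distributions $F,H\in V$,
\begin{equation}\label{eq:ratio}
\kappa^*(F\mid H)=\min_{j\in\sN(H)}\frac{F[j]}{H[j]} .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\kappa^*(F\mid H)>0$ if and only if $\sN(H)\subseteq\sN(F)$.
\item[(b)] For $F\ne H$, $\Res(F\mid H)$ is continuous in $F$, and it has a zero coordinate at some $j$ with $F[j]<H[j]$.
\end{enumerate}
\end{lemma}

\subsection{Demixing Mixed Membership Models}

Algorithm~\ref{alg:demix} is the Demix algorithm of KBS, with their subroutines FindFace and FaceTest written out in lines 2--4. If $M=L$, its input is $\tilde P_1,\dots,\tilde P_L$. If $M>L$, its input consists of $L$ independent uniform points of $\co(\tilde P_1,\dots,\tilde P_M)$.

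\begin{algorithm}[ht]
\caption{Demix$(S_1,\dots,S_K)$}\label{alg:demix}
\begin{algorithmic}[1]
\STATE If $K=2$, return $\Res(S_1\mid S_2),\ \Res(S_2\mid S_1)$.
\STATE Draw a uniform probability vector $w=(w_2,\dots,w_K)$, and set $Q=\sum_{i\ge2}w_iS_i$.
\STATE For $m=1,2,\dots$ and $2\le i\le K$, set $T_i^m=\frac1mS_i+\frac{m-1}mQ$ and $R_i^m=\Res(T_i^m\mid S_1)$.
\STATE Stop at the first $m$ for which $c_m:=\min_{i\ne k}\kappa^*(R_i^m\mid R_k^m)$ is positive.
\STATE Set $(Q_1,\dots,Q_{K-1})=\text{Demix}(R_2^m,\dots,R_K^m)$.
\STATE Set $Q_K=\MRes(\bar S\mid Q_1,\dots,Q_{K-1})$, where $\bar S=\frac1K\sum_iS_i$.
\STATE Return $Q_1,\dots,Q_K$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[KBS, Theorem 2 and Corollary 1]\label{thm:demix}
Under \textbf{(A)} and \textbf{(B2)}, with probability $1$, Demix terminates and returns a permutation of $P_1,\dots,P_L$.
\end{thm}

The idea is to count zero coordinates. Every residue has at least one, and the residue of the random point $Q$ has exactly one. For large $m$ the $R_i^m$ must all share it, so the recursion loses one coordinate. Line 6 recovers that coordinate by deleting all the others.

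\subsection{Classification with Partial Labels}

Algorithm~\ref{alg:partial} is the PartialLabel algorithm of KBS, again with its subroutines written out.

\begin{algorithm}[ht]
\caption{PartialLabel$(\bPi^+,\tilde P_1,\dots,\tilde P_M)$}\label{alg:partial}
\begin{algorithmic}[1]
\STATE Draw $Q_1,\dots,Q_L$ independently and uniformly from $\co(\tilde P_1,\dots,\tilde P_M)$.
\FOR{$k=2,3,\dots$}
\STATE For $i=1,\dots,L$ in turn, let $Y=(W_1,\dots,W_{i-1},Q_{i+1},\dots,Q_L)$, let $\bar Y$ be the average of this list, and set $W_i=\MRes(\frac1kQ_i+\frac{k-1}k\bar Y\mid Y)$.
\STATE If $\kappa^*(W_i\mid W_j)=0$ for all $i\ne j$, and the $W_j$ can be reordered so that $(\bm 1\{\kappa^*(\tilde P_r\mid W_j)>0\})_{r,j}=\bPi^+$, return them in that order.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[KBS, Theorem 3]\label{thm:partial}
Under \textbf{(A)} and \textbf{(B3)}, with probability $1$, PartialLabel terminates and returns $(P_1,\dots,P_L)$.
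\end{thm}

For large $k$, line 3 maximizes a linear functional over the simplex, and so finds a vertex.

\section{Estimators for the Finite Sample Setting}

Now the sample space is $\mathbb R^d$. We observe $n_i$ independent draws from $\tilde P_i$, with empirical distribution $\tilde P_i^\dagger$, and limits are taken as $n=\min_in_i\to\infty$. Let $\sE$ be a class of Borel sets, of VC dimension $v<\infty$, that contains a base of the topology, such as the open balls.\footnote{KBS describe $\sE$ as containing a family that generates the Borel $\sigma$-algebra, but the proof of their Lemma 10 uses a base. The weaker reading does not suffice. For the half-lines $(-\infty,t)$, with $P_1=\delta_0$, $P_2=\frac12(\delta_{-1}+\delta_1)$ and $\bPi$ the identity, the estimate \eqref{eq:khat} of $\kappa^*(P_2\mid P_1)=0$ tends to $1/2$.} Put $\|F\|=\sup_{E\in\sE}|F(E)|$. As usual, suprema and infima over $\sE$ are assumed measurable. For estimation, KBS strengthen \textbf{(A)} to
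\begin{description}
\item[(A$''$)] $\supp(P_j)\not\subseteq\bigcup_{k\ne j}\supp(P_k)$ for every $j$.
\end{description}
The union is closed, so some basic open set $E_j\in\sE$ meets $\supp(P_j)$ and misses the union. Thus
\begin{equation}\label{eq:anchor}
P_j(E_j)>0,\qquad P_k(E_j)=0\quad(k\ne j).
\end{equation}
Evaluating $\sum_kx_kP_k$ on these sets shows that \textbf{(A)} holds.

We write $\est X\approx X$ if $n^a|\est X-X|\to0$ in probability for every $a\in(0,1/2)$, using $\|\cdot\|$ for signed measures. An undefined estimate counts as an infinite error. The relation $\approx$ is preserved by maps that are Lipschitz near the limit, and $e\approx0$ implies $e\log n\approx0$. The VC inequality \citep[Theorem 12.5, with Sauer's lemma]{dgl96} states that
\[
\Pr\big(\|\tilde P_i^\dagger-\tilde P_i\|>t\big)\le8(n_i+1)^ve^{-n_it^2/32}\qquad(t>0).
\]
Hence $\tilde P_i^\dagger\approx\tilde P_i$.

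\subsection{Demixing Mixed Membership Models}

Let $\gamma=3\sum_i\sqrt{(v\log(n_i+1)+\log(2n_i))/n_i}$, so that $\gamma\approx0$. For signed measures $\est F,\est H$ and a threshold $\tau\ge0$, define
\begin{equation}\label{eq:khat}
\est\kappa(\est F\mid\est H)=\inf_{E\in\sE:\ \est H(E)\ge\tau}\ \frac{\est F(E)+\gamma}{(\est H(E)-\gamma)_+},
\qquad
\ResHat(\est F\mid\est H)=\frac{\est F-\est\kappa\est H}{1-\est\kappa}.
\end{equation}
In the infimum, a zero denominator gives the value $+\infty$. The estimator of KBS is the case $\tau=0$.\footnote{The numerator in their listing of ResidueHat is misprinted; \eqref{eq:khat} is the form used in their proofs.}

Fix $\epsilon\in(0,1)$. Their algorithm DemixHat is Algorithm~\ref{alg:demix}, run on the $\tilde P_i^\dagger$ with $\est\kappa$ and $\ResHat$, and with two further changes. Hats denote the resulting quantities.
\begin{itemize}
\item The loop starts at $m=2$ and stops when $\est c_m>\epsilon$.
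\item Line 6 starts from $\est Q_K=\frac1K\sum_i\est S_i$ and replaces $\est Q_K$ by $\ResHat(\est Q_K\mid\est Q_i)$ for $i=1,\dots,K-1$ in turn.
\end{itemize}
If $M>L$, we take as input $L$ convex combinations of the $\tilde P_i^\dagger$ with independent uniform weights.

Theorem 5 of KBS asserts that DemixHat is consistent with $\tau=0$, under \textbf{(A$''$)} and \textbf{(B2)}. This is not the case.

\begin{prop}\label{prop:counter}
There is a model on $\mathbb R$ with $M=L=3$, satisfying \textbf{(A$''$)} and \textbf{(B2)}, with the following property. If $\sE$ is the class of open balls, $\epsilon=1/4$ and $\tau=0$, then
$\liminf_{n}\Pr(\min_i\|\est Q_i-P_1\|>1/4)\ge1/2$ along $n_1=n_2=n_3=n$.
\end{prop}

The reason is that an estimated residue can give a set mass below $-\gamma$. A later infimum can then be made negative by a set whose denominator is of order $\gamma$. The proof of Lemma 10 of KBS misses this because it treats $H(E)$ as a constant, although the near-minimizing set $E$ depends on the sample. A slowly vanishing threshold removes the problem.

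\begin{thm}[KBS, Theorem 5, corrected and with a rate]\label{thm:demixhat}
Assume \textbf{(A$''$)} and \textbf{(B2)}. Let $\epsilon\in(0,1)$ and $\tau=1/\log n$. Then the output of DemixHat satisfies
\[
\min_\sigma\max_i\|\est Q_i-P_{\sigma(i)}\|\approx0,
\]
where $\sigma$ ranges over the permutations of $[L]$. In particular, for every $\delta>0$, this error is below $\delta$ with probability tending to $1$.
\end{thm}

With the threshold, each residue multiplies the error by at most a constant times $\log n$. The relation $\approx$ absorbs such factors, so there are no constants to track through the recursion.

\subsection{Classification with Partial Labels}

The algorithm PartialLabelHat of KBS runs DemixHat and forms the matrix $(\est\kappa(\tilde P_r^\dagger\mid\est Q_j))_{r,j}$. It replaces the $s$ largest entries by $1$ and the others by $0$, where $s$ is the number of ones in $\bPi^+$. It then returns the $\est Q_j$ in an order that makes this matrix equal to $\bPi^+$.

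\begin{thm}[KBS, Theorem 6, with the same correction]\label{thm:partialhat}
Assume \textbf{(A$''$)} and \textbf{(B3)}. Let $\epsilon\in(0,1)$ and $\tau=1/\log n$. Then the output of PartialLabelHat satisfies $\est Q_j\approx P_j$ for every $j$.
\end{thm}

KBS also assume that no row of $\bPi^+$ is a unit vector. We do not need this.

\section{Discussion}

The demixing theorem rests on formula \eqref{eq:ratio}, which shows that a residue is an elimination step in the coordinates given by the base distributions. Sampling enters only through Lemma~\ref{lem:stable}, so any estimator of $\kappa^*$ that satisfies that lemma can be used in DemixHat. Our rate holds for each fixed model, and we do not claim uniformity over models. The proof also relies on the sets \eqref{eq:anchor}, so it does not decide whether a version of DemixHat is consistent under \textbf{(A)} alone.

\appendix

\section{Identification}

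Randomness enters through one elementary fact.
\begin{description}
\item[(G)] If a linear subspace does not contain all of the vectors $F_1,\dots,F_r$, then a uniform point of their convex hull almost surely avoids it. So does a convex combination with uniform weights.
\end{description}
Indeed, the exceptional points, or weights, lie in a proper affine subspace.

\subsection{Lemmas for Identification}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Suppose that $F=\sum_jx_jP_j\ge0$. For every $t>0$, the measure $P_1+tF$ is a positive multiple of a distribution, so \textbf{(A)} gives $\bm 1\{j=1\}+tx_j\ge0$. Letting $t\to\infty$ gives $x_j\ge0$ for all $j$. The converse is clear. If $F=0$, the argument applies to both $x$ and $-x$, so $x=0$. Hence expansions are unique.

It follows that $F-\kappa H\ge0$ if and only if $F[j]\ge\kappa H[j]$ for all $j$. This gives \eqref{eq:ratio}, and with it (a) and the continuity in (b). If $F\ne H$ and $j$ attains the minimum, then $F[j]=\kappa^*H[j]<H[j]$, so the residue vanishes at $j$.
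\end{proof}

\begin{lemma}\label{lem:face}
Assume \textbf{(A)}, and let $S_1,\dots,S_K$ be a $J$-basis with $K\ge3$. In Algorithm~\ref{alg:demix}:
\begin{enumerate}
\item If $c_m>0$, then $R_2^m,\dots,R_K^m$ is a $(J\setminus\{l\})$-basis for some $l\in J$.
\item For almost every $w$, $c_m\to1$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By linear independence, $Q$ and the $T_i^m$ differ from $S_1$. Their residues with respect to $S_1$ lie in $V_J$, and by Lemma~\ref{lem:coord}(b) each has a zero coordinate in $J$.

1. The span of $S_1,R_2^m,\dots,R_K^m$ contains every $T_i^m$, hence $Q=\sum_iw_iT_i^m$, hence every $S_i$. So these $K$ vectors are linearly independent. If $c_m>0$, the sets $\sN(R_i^m)$ coincide by Lemma~\ref{lem:coord}(a), so they all omit the same $l\in J$.

2. Let $R=\Res(Q\mid S_1)$. If $R$ vanishes at two indices $j,k\in J$, then $Q$ lies in $\spa\{S_1\}+V_{J\setminus\{j,k\}}$. This subspace contains $S_1$ and has dimension less than $K$, so it cannot contain all of $S_2,\dots,S_K$. By \textbf{(G)}, almost surely $\sN(R)=J\setminus\{l\}$ for a single $l\in J$.

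By continuity, $R_i^m\to R$. For large $m$, therefore, $R_i^m$ is positive on $J\setminus\{l\}$, and its zero coordinate must be $l$. Then \eqref{eq:ratio} gives
\[
\kappa^*(R_i^m\mid R_k^m)=\min_{j\in J\setminus\{l\}}\frac{R_i^m[j]}{R_k^m[j]}\longrightarrow1. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:demix}}\label{app:demix}

The input is an $[L]$-basis. For $M=L$ this follows from \textbf{(B2)}. For $M>L$ it holds almost surely, since by \textbf{(B2)} and \textbf{(G)} each point avoids the span of the earlier ones. We show by induction on $K$ that, on any $J$-basis $S_1,\dots,S_K$, Demix almost surely returns a permutation of $(P_j)_{j\in J}$.

Let $K=2$. By Lemma~\ref{lem:coord}(b), one residue vanishes at an index where $S_1[j]<S_2[j]$, and the other at an index where $S_2[j]<S_1[j]$. These are the two elements of $J$, so the residues are the two base distributions.

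Let $K\ge3$. By Lemma~\ref{lem:face}, the loop almost surely stops, and it stops at a $(J\setminus\{l\})$-basis. By induction, line 5 almost surely returns the $P_j$ with $j\in J\setminus\{l\}$. By Lemma~\ref{lem:coord}, the constraint in line 6 reads $\nu_j\le\bar S[j]$ for these $j$. So the unique maximizer leaves the remainder $\bar S[l]P_l$. Finally, $\bar S[l]>0$ because the $S_i$ are nonnegative and span $V_J$. Hence $Q_K=P_l$. \qed

\subsection{Proof of Theorem~\ref{thm:partial}}

Apply \textbf{(G)} to one $Q_s$ at a time. Almost surely, $Q_1,\dots,Q_L$ is a basis of $V$, and so is each of the finitely many lists
\begin{equation}\label{eq:generic}
P_l-P_{l'},\quad (P_j)_{j\in I},\quad Q_{i+1},\dots,Q_L
\qquad(|I|=i-1,\ \ l,l'\notin I,\ \ l\ne l').
\end{equation}
In line 3, write $X=\frac1kQ_i+\frac{k-1}k\bar Y$. If $(Y,Q_i)$ is a basis, then no remainder of $X$ lies in $\spa Y$, so $W_i$ is defined and $(Y,W_i)$ is again a basis. Thus every round is well defined.

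\textbf{Step 1: For large $k$, the $W_i$ are a permutation of the $P_j$.}
Suppose that for all large $k$, the list $W_1,\dots,W_{i-1}$ is a fixed list of distinct base distributions $(P_j)_{j\in I}$. Let $f$ be the linear functional on $V$ with kernel $\spa Y$ and $f(Q_i)=1$, and let $b=\max_jf(P_j)$. Since $Q_i$ is a mixture of the $P_j$, we have $b\ge1$, so any maximizer $l$ lies outside $I$. The maximizer is unique, since a tie would make a list \eqref{eq:generic} dependent.

Any feasible remainder $Z=X-\sum_s\nu_sY_s\ge0$ satisfies
\[
\frac1k=f(Z)\le b\sum_jZ[j]=b\Big(1-\sum_s\nu_s\Big),
\]
with equality exactly when $Z=P_l/(bk)$. This remainder is feasible for large $k$. Indeed, $X-P_l/(bk)$ lies in $\spa Y$ and tends to $\bar Y$, so its coefficients in $Y$ are eventually positive. Hence $W_i=P_l$, and Step 1 follows by induction on $i$.

\textbf{Step 2: Line 4 is correct.}
By \eqref{eq:ratio}, it accepts any permutation of the $P_j$. Conversely, suppose that it returns $W_1,\dots,W_L$, and let $C_j=\{r:\pi_{r,j}>0\}$. For $r\in C_i$, Lemma~\ref{lem:coord}(a) gives $\sN(W_i)\subseteq\sN(\tilde P_r)$. Thus $j\in\sN(W_i)$ implies $C_i\subseteq C_j$.

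If $W_i\ne P_i$ for some $i$, choose such an $i$ with $|C_i|$ largest, and choose $j\in\sN(W_i)\setminus\{i\}$. By \textbf{(B3)}, $C_i\subsetneq C_j$, so $W_j=P_j$. But then $\kappa^*(W_i\mid W_j)>0$, which line 4 excludes. \qed

\section{Estimation}

\subsection{Stability of ResidueHat}

\begin{lemma}\label{lem:stable}
Assume \textbf{(A$''$)} and let $\tau=1/\log n$. Let $F,H\in V$ be distributions, and suppose that $\est F\approx F$ and $\est H\approx H$. Then $\est\kappa(\est F\mid\est H)\approx\kappa^*(F\mid H)$. If $F\ne H$, then also $\ResHat(\est F\mid\est H)\approx\Res(F\mid H)$.
\end{lemma}

\begin{proof}
Let $e=\|\est F-F\|+\|\est H-H\|$. Since $F\ge\kappa^*H$ and $0\le\kappa^*\le1$, every $E\in\sE$ satisfies
\[
\est F(E)+\gamma\ge\kappa^*\big(\est H(E)-\gamma\big)-e .
\]
For large $n$ we have $\gamma\le\tau/2$, so every denominator in the infimum \eqref{eq:khat} is at least $\tau/2$. Hence $\est\kappa\ge\kappa^*-2e\log n$, and $e\log n\approx0$.

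For the upper bound, let $j$ attain the minimum in \eqref{eq:ratio}. By \eqref{eq:anchor}, $H(E_j)>0$ and $F(E_j)=\kappa^*H(E_j)$. With probability tending to $1$ we have $\est H(E_j)\ge\tau$, and then
\[
\est\kappa\le\frac{\est F(E_j)+\gamma}{\est H(E_j)-\gamma}\approx\kappa^* .
\]
The last claim follows because $(F,H,\kappa)\mapsto(F-\kappa H)/(1-\kappa)$ is locally Lipschitz where $\kappa<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:demixhat}}

The weights drawn at any stage are independent of the data and of all other weights. By dominated convergence, it suffices to prove a statement of the form $\est X\approx0$ for almost every fixed value of them. In particular, we may assume that the input is $\approx$ a fixed $[L]$-basis.

We show by induction on $K$ that if $S_1,\dots,S_K$ is a $J$-basis and $\est S_i\approx S_i$, then the output of DemixHat$(\est S_1,\dots,\est S_K)$ is $\approx(P_j)_{j\in J}$ up to order. For $K=2$, this follows from Lemma~\ref{lem:stable} and the base case in Appendix~\ref{app:demix}.

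Let $K\ge3$. By Lemma~\ref{lem:face}, we may fix $w$ with $c_m\to1$, and then $m_0\ge2$ with $c_{m_0}>\epsilon$. For each $m\le m_0$, Lemma~\ref{lem:stable} gives first $\est R_i^m\approx R_i^m$ and then $\est c_m\approx c_m$. So with probability tending to $1$, the loop stops in the finite set $\{m\le m_0:c_m>0\}$. For each $m$ in this set, Lemma~\ref{lem:face} and the inductive hypothesis show that DemixHat$(\est R_2^m,\dots,\est R_K^m)$ is $\approx(P_j)_{j\in J\setminus\{l\}}$ up to order, for some $l\in J$.

By \eqref{eq:ratio}, a residue with respect to $P_j$ deletes coordinate $j$ and rescales the others. Since $\bar S[l]>0$, doing this for all $j\in J\setminus\{l\}$, in any order, turns $\bar S$ into $P_l$, and the two arguments of each residue differ. So $K-1$ applications of Lemma~\ref{lem:stable} give $\est Q_K\approx P_l$. A union bound over the finitely many values of $m$ and the finitely many orders completes the induction. \qed

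\subsection{Proof of Theorem~\ref{thm:partialhat}}

By Theorem~\ref{thm:demixhat}, the outputs of DemixHat can be labeled $\est P_1,\dots,\est P_L$ so that $\est P_j\approx P_j$. Lemma~\ref{lem:stable} and \eqref{eq:ratio} give $\est\kappa(\tilde P_r^\dagger\mid\est P_j)\approx\pi_{r,j}$. With probability tending to $1$, the $s$ largest entries are therefore those with $\pi_{r,j}>0$, and the binary column attached to $\est P_j$ is column $j$ of $\bPi^+$. These columns are distinct, so the order returned is $\est P_1,\dots,\est P_L$. \qed

\section{Proof of Proposition~\ref{prop:counter}}

Let $P_1=\delta_{-1}$ and $P_2=\delta_0$, let $P_3$ be uniform on $(1,2)$, and let
\[
\bPi=\begin{pmatrix}1/2&1/2&0\\0&1&0\\0&1/2&1/2\end{pmatrix}.
\]
Let $U$ be the empirical distribution of the $n'$ sample points that fall in $(1,2)$. Every measure that the algorithm computes is a linear combination of $\delta_{-1},\delta_0,U$, and in this proof coordinates refer to these three measures. Almost surely, the coordinates of the inputs tend to the rows of $\bPi$, the $n'$ points are distinct, and $1/n'=o(\gamma)$.

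The \emph{type} of an interval $E$ is $(\delta_{-1}(E),\delta_0(E),U(E))$. The possible types are $(1,0,0)$, $(0,0,t)$, $(0,1,t)$ and $(1,1,t)$, where $t$ is any multiple of $1/n'$ in $[0,1]$. The algorithm draws $w=(1-u,u)$ with $u$ uniform on $[0,1]$. It suffices to show that for each fixed $u\ge1/2$, almost surely the algorithm fails for all large $n$.

\textbf{Step 1: The loop stops at $m=2$.}
We drop the superscript $m=2$. The distributions $\est T_2,\est T_3$ have first coordinate zero, so an interval of type $(1,0,0)$ shows that $\est\kappa(\est T_i\mid\est S_1)\to0$. Also $\est\kappa(\est T_i\mid\est S_1)\ge\gamma>0$. Hence $\est R_2,\est R_3$ have negative first coordinates, and
\[
\est R_2\to\tfrac14(0,\,4-u,\,u),\qquad \est R_3\to\tfrac14(0,\,3-u,\,1+u).
\]
In $\est\kappa(\est R_i\mid\est R_k)$, type $(1,0,0)$ has zero denominator, and the best of the types $(0,0,t)$ is $t=1$. On that type and on all the remaining types, the denominators are bounded away from zero, so the ratios converge uniformly. Therefore
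\[
\est\kappa(\est R_2\mid\est R_3)\to\frac u{1+u},\qquad
\kappa':=\est\kappa(\est R_3\mid\est R_2)\to\frac{3-u}{4-u}.
\]
Both limits exceed $1/4$, so the loop stops. The recursive call returns $\est Q_1\to(0,1,0)$ and $\est Q_2\to(0,0,1)$. Type $(0,1,0)$ gives $\est R_3[2]+\gamma\ge\kappa'(\est R_2[2]-\gamma)$, that is,
\begin{equation}\label{eq:q2}
\est Q_2[2]\ge-\frac{1+\kappa'}{1-\kappa'}\,\gamma=-(7-2u+o(1))\gamma\ge-(6+o(1))\gamma .
\end{equation}

\textbf{Step 2: The next residue overshoots.}
Let $\est F=\frac13\sum_i\est S_i$, which tends to $(\frac16,\frac23,\frac16)$. Let $\rho=(\est F[2]+\gamma)/(\est Q_1[2]-\gamma)$ be the ratio at type $(0,1,0)$, so that $\rho\to2/3$. The second coordinate of $\est F-\rho\est Q_1$ is $-(1+\rho)\gamma$, and for large $n$ the other two are positive. Hence $\est F(E)+\gamma\ge\rho(\est Q_1(E)-\gamma)$ for every $E$, so $\est\kappa(\est F\mid\est Q_1)=\rho$. Thus
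\[
\est G:=\ResHat(\est F\mid\est Q_1)=\big(\tfrac12+o(1),\ -(5+o(1))\gamma,\ \tfrac12+o(1)\big).
\]

\textbf{Step 3: The last residue fails.}
Take $E$ of type $(0,1,t)$ with $t=(\frac{15}2+o(1))\gamma$. By Step 2 and \eqref{eq:q2},
\[
\est G(E)+\gamma=\big(-\tfrac14+o(1)\big)\gamma,\qquad
\est Q_2(E)-\gamma\ge\big(\tfrac12+o(1)\big)\gamma .
\]
So $\est\kappa(\est G\mid\est Q_2)$ is negative for large $n$. It is finite because there are finitely many types. Consequently $\est Q_3=\ResHat(\est G\mid\est Q_2)$ is a convex combination of $\est G$ and $\est Q_2$. (Clipping $\est\kappa$ at zero would not help, as it gives $\est Q_3=\est G$.) All three outputs therefore give mass at most $\frac12+o(1)$ to the interval $(-2,0)$, whereas $P_1$ gives it mass $1$. \qed

\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2010)]{bls10}
G.~Blanchard, G.~Lee, and C.~Scott.
Semi-supervised novelty detection.
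\emph{Journal of Machine Learning Research}, 11:2973--3009, 2010.

\bibitem[Blanchard and Scott(2014)]{bs14}
G.~Blanchard and C.~Scott.
Decontamination of mutually contaminated models.
In \emph{AISTATS}, 2014.

\bibitem[de~la Fuente and Thaler(2026)]{dt26}
G.~de~la Fuente and J.~Thaler.
Simplex demixing: Disentangling multiple light-flavor jets at colliders.
arXiv:2607.24921, 2026.

\bibitem[Devroye et~al.(1996)]{dgl96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[Fan et~al.(2026)]{fks26}
J.~Fan, Z.~T. Ke, and Z.~Shi.
Optimal demixing of nonparametric densities.
arXiv:2603.27457, 2026.

\bibitem[Jochmans et~al.(2017)]{jhs17}
K.~Jochmans, M.~Henry, and B.~Salani\'e.
Inference on two-component mixtures under tail restrictions.
\emph{Econometric Theory}, 33, 2017. arXiv:2102.06232.

\bibitem[Kanamori et~al.(2026)]{khy26}
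T.~Kanamori, Y.~Hirose, and S.~Yamamoto.
Identifiability and estimation for unlabeled finite mixtures under marginal independence.
arXiv:2606.07914, 2026.

\bibitem[Katz-Samuels et~al.(2019)]{kbs19}
J.~Katz-Samuels, G.~Blanchard, and C.~Scott.
Decontamination of mutual contamination models.
\emph{Journal of Machine Learning Research}, 20(41):1--57, 2019. arXiv:1710.01167.

\bibitem[Katz-Samuels and Scott(2016)]{ks16}
J.~Katz-Samuels and C.~Scott.
A mutual contamination analysis of mixed membership and partial label models.
arXiv:1602.06235, 2016.

\bibitem[Scott(2015)]{s15}
C.~Scott.
A rate of convergence for mixture proportion estimation, with application to learning from noisy labels.
In \emph{AISTATS}, 2015.

\end{thebibliography}

\end{document}
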